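\documentclass[12pt,a4paper]{article}

\usepackage{amssymb,mathtools}
\usepackage{amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Comp}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator*{\Argmin}{Argmin}
\algrenewcommand\alglinenumber[1]{\footnotesize Step #1:}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Global minimisation of suprema of biaffine functions: optimal methods and anomalous exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}
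\maketitle

\begin{abstract}
In this paper, we study how many abstract subgradients are needed to minimise globally, to accuracy $\eps$, a supremum of normalised biaffine functions on a product of unit balls in $\R^m\times\R^n$. For small $\eps$ and $n\geq Cm\log^3(1/\eps)$, the answer is $(\Theta(1)/\eps)^m\min\{n,\eps^{-2}\}$, for deterministic and randomised methods. If also $n\geq\eps^{-2}$, abstract mirror descent restarted on a grid attains this bound. For fixed $n>m$, the lower and upper exponents of $1/\eps$ lie strictly between $m/2$ and $m$, and they tend to $m$ as $n$ grows. For $m=1$ and $n=2$ they lie in $[0.521,0.6]$. When $m=1$, a bisection algorithm attains the optimal exponents for every $n$. We also prove that every function with a H\"older gradient on a ball is the optimal value function of such a problem, up to scaling, with finitely many convex variables.

\medskip\noindent
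\textbf{Keywords:} abstract convexity, oracle complexity, mirror descent, bilinear programming, optimal value function

\noindent
\textbf{MSC Classification:} 90C26, 90C60, 90C31, 52A01
\end{abstract}

\section{Introduction}

Abstract convexity, which goes back to Kutateladze and Rubinov~\cite{KR}, studies suprema of functions drawn from a prescribed family; see~\cite{Rubinov}. Its subgradients are global minorants, which makes them natural tools for global optimisation.

Several algorithms have recently been built on them, including proximal, primal-dual and splitting methods~\cite{BLT,BT,OLP}. D\'iaz Mill\'an and Ugon~\cite{DMU} proposed a mirror descent method for any linear space $L$ of abstract linear functions. Their aim is to minimise a nonconvex function globally by writing it as an $L$-convex one, and they prove convergence under a hypothesis on the mirror function. This raises the question of how much such a representation can save over exhaustive search.

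We address this question for biaffine functions. With $B^d$ denoting the closed Euclidean unit ball of $\R^d$, the problem is
\begin{equation}\label{problem}
\min_{t\in B^m,\;x\in B^n} f(t,x),\qquad
f(t,x)=\sup_{i}\bigl\{c_i+\ip{a_i}{t}+\ip{b_i}{x}+\ip{t}{A_ix}\bigr\},
\end{equation}
where the $a_i$, $b_i$ and $A_i$ are bounded. An example is the largest eigenvalue of a symmetric matrix depending biaffinely on $(t,x)$, for which an eigenvector supplies an abstract subgradient. The problem becomes convex once $t$ is fixed. We call $t$ the \emph{complicating} variables and $x$ the \emph{convex} variables.

Problems of this kind motivate generalised Benders decomposition~\cite{Geoffrion} and reduced-space branch and bound~\cite{BEG,EP}. Searching a grid of mesh $\eps$ in $t$ takes about $\eps^{-m}$ convex subproblems, and there are reasons to hope for $\eps^{-m/2}$. Each function in the supremum is a quadratic with at most $m$ negative eigenvalues, and Vavasis~\cite{Vavasis} obtained the exponent $m/2$ for one such quadratic on a polytope. A mesh of $\sqrt\eps$ also suffices when $f$ has a Lipschitz gradient. Kannan and Barton~\cite{KB} proved first-order convergence for particular reduced-space bounds, and second-order convergence under further assumptions that include separability. Lower bounds valid for all methods are known for convex, Lipschitz and smooth classes~\cite{NY}, and for mixed-integer convex problems~\cite{BO,BJKM}. We know of none for~\eqref{problem} that decides between the two exponents.

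We prove that in fixed dimensions $n>m$ neither exponent is correct. Let $\Comp_{m,n}(\eps)$ be the worst-case number of abstract subgradients that the best method needs, with the normalisation of Section~\ref{sec:preliminaries}. Our results are as follows, where $c$ and $C$ are absolute constants.
\begin{enumerate}[label=(\roman*)]
\item If $\eps\leq c$ and $n\geq Cm\log^3(1/\eps)$, then
\[(c/\eps)^m\min\{n,\eps^{-2}\}\leq \Comp_{m,n}(\eps)\leq (C/\eps)^m\min\{n,\eps^{-2}\}\]
(Theorem~\ref{thm:large}). A polylogarithmic number of convex variables per complicating variable thus makes a search of the full grid unavoidable.
\item For fixed $n>m$, the lower and upper growth exponents of $\Comp_{m,n}$ are at least $m/2+0.021$, at least $m-Cm(m/n)^{1/3}$, and at most $m-2/(n+3)$ (Theorem~\ref{thm:fixed}). In particular, the five functions $t,x_1,x_2,tx_1,tx_2$ generate a class whose exponents lie in $[0.521,0.6]$. We do not determine the exact values.
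\item For $m=1$, a bisection algorithm is optimal up to a factor $O(n\log^2(1/\eps))$ and a constant change of accuracy (Theorem~\ref{thm:bisection}).
\item If $n\geq Cm\alpha^{-3}$, every function on $B^m$ with an $\alpha$-H\"older gradient equals $\min_x f(\cdot,x)$ for some $f$ as in~\eqref{problem}. This fails if $n<2/\alpha-1$ (Theorem~\ref{thm:value}).
\end{enumerate}
All complexity bounds count oracle calls only, and computation between calls is free.

Section~\ref{sec:preliminaries} fixes the model. Section~\ref{sec:fibres} gives the grid methods, and Section~\ref{sec:wells} proves the matching lower bound. Section~\ref{sec:bisection} presents the bisection algorithm. Section~\ref{sec:fixed} contains the self-similar construction behind the lower bounds in fixed dimension, and its consequences for optimal value functions.

\section{Preliminaries}\label{sec:preliminaries}

We follow the terminology of~\cite{Rubinov}. Let $X=B^m\times B^n$, and let $L$ be the linear space of functions
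\[u(t,x)=\ip{a}{t}+\ip{b}{x}+\ip{t}{Ax},\qquad \|u\|:=\max\{|a|,|b|\}+\|A\|,\]
where $|\cdot|$ is the Euclidean norm and $\|A\|$ is the operator norm. An \emph{$L$-affine} function is a function $h=u+\text{constant}$ with $u\in L$, and we put $\|h\|=\|u\|$.

\begin{definition}[The class $\F_{m,n}$]
We write $f\in\F_{m,n}$ if $f:X\to\R$ is a supremum of $L$-affine functions of norm at most $1$. A \emph{cut} of $f$ at $z\in X$ is an $L$-affine function $h\leq f$ with $\|h\|\leq1$ and $h(z)=f(z)$. The \emph{optimal value function} of $f$ is $v_f(t)=\min_{x\in B^n}f(t,x)$.
\end{definition}

Every $f\in\F_{m,n}$ is convex and $1$-Lipschitz in each of $t$ and $x$ when the other is fixed. By compactness it has a cut at every point. Giving a cut at $z$ is the same as giving $f(z)$ and an element of norm at most $1$ of the abstract subdifferential
\[\partial_Lf(z)=\{u\in L: f(z')\geq f(z)+u(z')-u(z)\text{ for all }z'\in X\}.\]

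\begin{definition}[Oracle complexity]
An \emph{oracle} for $f$ maps each $z\in X$ to a cut of $f$ at $z$. We denote by $\Comp_{m,n}(\eps)$ the least $k$ for which some randomised method, for every $f\in\F_{m,n}$ and every oracle for $f$, makes at most $k$ calls and returns $z\in X$ with $f(z)\leq\min f+\eps$ with probability at least $2/3$. The \emph{exponents} $\underline\gamma(m,n)$ and $\overline\gamma(m,n)$ are the lower and upper limits of $\log\Comp_{m,n}(\eps)/\log(1/\eps)$ as $\eps\to0$.
\end{definition}

Throughout, $0<\eps\leq1/2$. The functions $x_1$ and $-x_1$ have no common $\eps$-minimiser, so $\Comp_{m,n}(\eps)\geq1$. All our algorithms are deterministic. The letters $c$ and $C$ denote positive constants that may change from line to line and depend only on their subscripts, if any.

We use two classical results, the second in its form for inner products.

\begin{proposition}[Gr\"unbaum~\cite{Grunbaum}]\label{prop:grunbaum}
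A half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.
\end{proposition}

\begin{proposition}[Johnson and Lindenstrauss~\cite{JL}]\label{prop:JL}
Let $V$ be a nonempty finite subset of the unit ball of a Hilbert space, and let $0<\theta<1$. There is a linear map $\Pi$ into $\R^d$, with $d\leq C\theta^{-2}\log(2|V|)$, such that $|\ip{\Pi y}{\Pi y'}-\ip{y}{y'}|\leq\theta$ for all $y,y'\in V$.
\end{proposition}

\section{Mirror Descent and Cutting Planes on a Grid}\label{sec:fibres}

The abstract mirror descent method of~\cite{DMU} on a set $Y\subset X$ takes
\[z_i\in\Argmin_{Y}(\phi-\lambda_i),\qquad u_i\in\partial_Lf(z_i),\qquad \lambda_{i+1}=\lambda_i-c_iu_i.\]
Let $D_i(z)=(\phi-\lambda_i)(z)-(\phi-\lambda_i)(z_i)\geq0$ be the abstract Bregman divergence from $z_i$. The convergence proof in~\cite{DMU} rests on an inequality
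\begin{equation}\label{eq:mirrorhyp}
c_i\bigl(u_i(z_i)-u_i(z_{i+1})\bigr)\leq D_i(z_{i+1})+e_i,
\end{equation}
with $\sum c_i=\infty$ and $\sum e_i<\infty$. Adding to~\eqref{eq:mirrorhyp} the identity $c_i(u_i(z_{i+1})-u_i(z))=D_i(z)-D_{i+1}(z)-D_i(z_{i+1})$ and summing gives
\begin{equation}\label{eq:regret}
\sum_{i<k}c_i\bigl(u_i(z_i)-u_i(z)\bigr)\leq D_0(z)+\sum_{i<k}e_i\qquad(z\in Y).
\end{equation}

\begin{example}
On $Y=X$ these hypotheses can fail for every $\phi$. Let $m=n=1$ and $f=\max\{u^+,u^-\}$, where $u^\pm=(tx\pm x)/2$, and let each $u_i$ be an active one of $u^\pm$. Then $u_i(z_i)=f(z_i)\geq0$ and $u_i(1,-1)+u_i(-1,1)=-1$. Adding~\eqref{eq:regret} at these two points shows that $\sum e_i<\infty$ forces $\sum c_i<\infty$.
\end{example}

On a single fibre $Y=\{t\}\times B^n$, however, take $\phi=|x|^2/2$, $\lambda_0=0$ and $c_i=k^{-1/2}$. Strong convexity gives~\eqref{eq:mirrorhyp} with $e_i=1/(2k)$, and~\eqref{eq:regret} becomes the classical estimate
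\begin{equation}\label{eq:fibre}
\min_{i<k}f(z_i)\leq v_f(t)+k^{-1/2}.
\end{equation}

When $n<\eps^{-2}$, we use the centre of gravity method instead, and share the cuts between fibres. After one initial call at the origin, let $\hat f\in\F_{m,n}$ be the maximum of all cuts received, and let $\bar f$ be the least value observed. Given $0<\delta\leq1$, we say that $t$ is \emph{cleared} if $v_{\hat f}(t)\geq\bar f-\delta$. Since $\hat f$ only increases and $\bar f$ only decreases, a cleared point stays cleared.

\begin{algorithm}[H]
\caption{Clearing a point $t\in B^m$}\label{alg:clear}
\begin{algorithmic}[1]
\While{$t$ is not cleared}
\State Let $y$ be the centroid of $P=\{x\in B^n:\hat f(t,x)\leq\bar f\}$.
\State Call the oracle at $(t,y)$, and update $\hat f$ and $\bar f$.
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:clear}
The number of calls needed to clear $t_1,\dots,t_N$, in this order, is at most
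\[N+3n\log\frac2\delta+3n\sum_{i<N}\log\Bigl(1+\frac{|t_{i+1}-t_i|}{\delta}\Bigr).\]
\end{lemma}

\begin{proof}
Just before a call there is a point $x^*$ with $\hat f(t,x^*)<\bar f-\delta$. Hence $P\supset x^*+\frac\delta2(B^n-x^*)$, and $(\delta/2)^n\leq\vol P/\vol B^n\leq1$. Let $P'$ be the set used at the next call.

Suppose the next call belongs to the same loop, and let $h$ be the cut received at $(t,y)$. Then $h(t,\cdot)$ is not constant, since otherwise $t$ would be cleared. Moreover $P'\subset\{x\in P:h(t,x)\leq h(t,y)\}$. By Proposition~\ref{prop:grunbaum}, $\log\vol P'\leq\log\vol P-1/3$.

Suppose instead that it belongs to a later loop, at $t'$, and put $\tau=|t'-t|$. In terms of the earlier $\hat f$ and $\bar f$, every $x\in P'$ satisfies $\hat f(t,x)\leq\bar f+\tau$. By convexity, $x^*+\frac{\delta}{\delta+\tau}(x-x^*)\in P$. Thus $\log\vol P'\leq\log\vol P+n\log(1+\tau/\delta)$.

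The second case occurs at most $N-1$ times. We conclude by summing, using the subadditivity of $\tau\mapsto\log(1+\tau/\delta)$ across loops that make no call.
\end{proof}

\begin{proposition}\label{prop:grid}
For all $m$, $n$ and $\eps$, we have $\Comp_{m,n}(\eps)\leq(C/\eps)^m\min\{n,\eps^{-2}\}$.
\end{proposition}

\begin{proof}
Take an $\eps/2$-net of $B^m$ with $N\leq(5/\eps)^m$ points. Since $v_f$ is $1$-Lipschitz, it suffices to minimise $f$ to accuracy $\eps/2$ over the fibres above the net. By~\eqref{eq:fibre}, mirror descent does so with $N\lceil4/\eps^2\rceil$ calls.

Alternatively, clear every net point with $\delta=\eps/2$. The graph joining net points at distance at most $\eps$ is connected, because $B^m$ is. Traversing a spanning tree orders the net so that $\sum|t_{i+1}-t_i|\leq2\eps N$. By Lemma~\ref{lem:clear}, at most $1+N+3n\log(4/\eps)+12nN$ calls are made.
\end{proof}

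\section{Wells and the Optimality of Grid Search}\label{sec:wells}

In this section, we show that the convex variables can be used to make the fibres above a grid behave as independent problems.

\begin{definition}[Wells]
A family of $N$ \emph{wells of depth $\eta>0$} on $B^m\times B^d$ consists of functions $F_1,\dots,F_N$ with $2F_i\in\F_{m,d}$, and points $z_j=(t_j,x_j)\in B^m\times B^d$, such that
\[\max_iF_i\geq0\ \text{ everywhere},\qquad F_i(z_j)\leq-\eta\ \text{ whenever }i\neq j.\]
The family is \emph{centred} if also $F_j(z_j)\leq\eta/4$ and $|x_j|\leq1/2$ for all $j$.
\end{definition}

Part~(b) of the next lemma places a hard convex problem in every well. This idea comes from the mixed-integer transfer theorem of Basu, Jiang, Kerger and Molinaro~\cite{BJKM}. The convex problems are the random sign instances of~\cite{NY,BGP}.

\begin{lemma}\label{lem:wells}
Suppose that there are $N$ wells of depth $\eta$ on $B^m\times B^d$.
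\begin{enumerate}[label=(\alph*)]
\item If $n\geq d$ and $\eps<\eta$, then $\Comp_{m,n}(\eps)\geq N/3$.
\item If the family is centred, $K$ is an integer with $1\leq K\leq1/(4\eta^2)$, $n\geq d+K$ and $\eps<\eta/4$, then $\Comp_{m,n}(\eps)\geq NK/40$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take an optimal method and append its output as a last call, so that it makes at most $q=2\Comp_{m,n}(\eps)$ calls. Our instances are maxima of some of the functions in a fixed finite list of \emph{pieces}, which ignore any surplus coordinates. At a query point, the oracle scans the list by decreasing value, with ties broken in a fixed order. It selects the first piece present in the instance and returns a fixed cut of that piece at the point.

(a) We may assume $N\geq2$. Let $f_0=\max_iF_i\geq0$ and $f_j=\max_{i\neq j}F_i$, so that $\min f_j\leq-\eta$. Run the method on $f_0$ and $f_j$ with the same randomness. If $F_j$ is never selected in the run on $f_0$, the runs coincide and the output $z$ has $f_j(z)=f_0(z)\geq0$. The method then fails on $f_j$. Hence each $F_j$ is selected in the run on $f_0$ with probability at least $2/3$, and $q\geq2N/3$.

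(b) Write the convex variables as $(x,y)\in\R^d\times\R^K$. For $i\leq N$ and $k\leq K$, the \emph{cell} $(i,k)$ consists of the two pieces $F_i(t,x)\pm y_k/2$, which belong to $\F_{m,n}$. Choose signs $\sigma_{ik}\in\{\pm1\}$ and indices $k_i\leq K$, all uniform and independent. Let $f_0$ be the maximum of all the pieces $F_i+\sigma_{ik}y_k/2$ and of the $N$ extra pieces $F_i-\sigma_{ik_i}y_{k_i}/2$. Then $f_0\geq\max_iF_i\geq0$.

Let $f_j$ be obtained by deleting the $j$-th extra piece. The point $(t_j,x_j,y)$ with $y_k=-\eta\sigma_{jk}$ is feasible, since $|y|\leq1/2$. There the pieces of $f_j$ with $i=j$ are at most $\eta/4-\eta/2$, and the others are at most $-\eta+\eta/2$. Thus $\min f_j\leq-\eta/4$.

A cell is \emph{opened} when a scan first reaches one of its pieces. Let $R_i$ be the number of cells $(i,\cdot)$ opened in the run on $f_0$. When a cell is opened, its sign is independent of the past, so the current scan stops there with conditional probability at least $1/2$. Therefore $\sum_i\E R_i\leq2q$.

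The runs on $f_0$ and $f_j$ coincide until $(j,k_j)$ is opened. As in~(a), the method fails on $f_j$ if this never happens. The run on $f_j$ does not depend on $k_j$. Hence, with probability at most $1/4$, the cell $(j,k_j)$ is among the first $\lfloor K/4\rfloor$ cells $(j,\cdot)$ that this run opens. Outside this event, success on $f_j$ requires $R_j>K/4$. By Markov's inequality,
\[\frac23\leq\frac14+\frac{4\E R_j}{K}.\]
Summing over $j$ gives $2q\geq5NK/48$, which implies the claim.
\end{proof}

We now construct wells whose depth is proportional to their spacing. The smoothness of the cuts suggests a depth proportional to the square of the spacing. We gain by placing neighbouring wells far apart in $x$.

\begin{proposition}\label{prop:gaussian}
Let $0<r\leq1/4$, and let $t_1,\dots,t_N\in B^m$ be at mutual distance at least $2r$. For some $d\leq Cm\log^3(1/r)$, there is a centred family of wells of depth $\eta=r/2048$ on $B^m\times B^d$ whose points have the form $(t_j,x_j)$.
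\end{proposition}

\begin{proof}
Let $\psi(t)\in L^2(\R^m)$ be the function $\xi\mapsto(2/\pi)^{m/4}e^{-|\xi-t|^2}$, so that $\ip{\psi(s)}{\psi(t)}=e^{-|t-s|^2/2}$. Differentiating this identity shows that the derivative $\psi'(s):\R^m\to L^2(\R^m)$ is an isometry and that
\[\ip{\psi'(s)\nu}{\psi(t)}=\ip{\nu}{t-s}\,e^{-|t-s|^2/2}.\]
Put $\Lambda=\lceil\log_2(2/r)\rceil$. For $0\leq\ell<\Lambda$, put $r_\ell=2^\ell r$ and $w_\ell=2^{-\ell}/4+1/(2\Lambda)$, and define
\[\Psi(t)=\bigoplus_\ell\sqrt{w_\ell}\,\psi(t/r_\ell),\qquad J_s\nu=\bigoplus_\ell\sqrt{w_\ell}\,\psi'(s/r_\ell)\nu.\]
Since $\sum w_\ell\leq1$, we have $|\Psi(t)|\leq1$ and $\|J_s\|\leq1$. If $t-s=\rho\nu$ with $\rho>0$ and $|\nu|=1$, then
\begin{equation}\label{eq:near}
\ip{J_s\nu}{\Psi(t)}=\sum_\ell w_\ell\frac{\rho}{r_\ell}\,e^{-\rho^2/(2r_\ell^2)}\geq0.
\end{equation}
If $r\leq\rho\leq2$, then $1\leq\rho/r_\ell\leq2$ for some $\ell$, and that term is at least $2e^{-2}w_\ell\geq w_\ell/4$. Hence
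\begin{equation}\label{eq:far}
\ip{J_s\nu}{\Psi(t)}\geq\frac{r}{16\rho}+\frac1{8\Lambda}.
\end{equation}

Let $S$ be an $\eta/2$-net of $B^m$ with at most $(5/\eta)^m$ points. Apply Proposition~\ref{prop:JL} with $\theta=1/(256\Lambda)$ to the vectors $\Psi(t_j)$ and $J_s\nu$. Here $s\in S$, and $\nu$ ranges over the directions of the nonzero vectors $t_j-s$ and over a $1/2$-net of the unit sphere with at most $5^m$ points. There are at most $(C/r)^{2m}$ vectors, so $d\leq Cm\log^3(1/r)$. Each image has norm at most $2$, and the net of the sphere gives $\|\Pi J_s\|\leq4$. Set
\[x_j=\tfrac14\Pi\Psi(t_j),\qquad h_s(t,x)=\frac\eta8-\frac1{16}\ip{\Pi J_s(t-s)}{x}\quad(s\in S).\]
Then $|x_j|\leq1/2$ and $\|h_s\|\leq1/2$. Moreover $h_s(t,x)\geq\eta/8-|t-s|/4$, so $\max_sh_s\geq0$. By~\eqref{eq:far} and~\eqref{eq:near} respectively,
\[h_s(t_j,x_j)\leq
\begin{cases}
\eta/8-r/1024\leq-\eta&\text{if }|t_j-s|\geq r,\\
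\eta/8+r\theta/64\leq\eta/4&\text{if }|t_j-s|<r.
\end{cases}\]
Assign each $s\in S$ to a nearest $t_i$, and let $F_i$ be the maximum of the $h_s$ assigned to $t_i$. There is at least one, since $\eta/2<r$. If $s$ is assigned to $t_i$ and $j\neq i$, then $|t_j-s|\geq r$. These are therefore centred wells.
\end{proof}

\begin{theorem}\label{thm:large}
There are absolute constants $c,C>0$ such that, for all $m\geq1$, $0<\eps\leq c$ and $n\geq Cm\log^3(1/\eps)$,
\[(c/\eps)^m\min\{n,\eps^{-2}\}\leq\Comp_{m,n}(\eps)\leq(C/\eps)^m\min\{n,\eps^{-2}\}.\]
The upper bound is attained by a deterministic method. When also $n\geq\eps^{-2}$, this method is abstract mirror descent restarted on each fibre above a net.
\end{theorem}

\begin{proof}
The upper bound is Proposition~\ref{prop:grid}. For the lower bound, take $\eta=5\eps$ and $r=2048\eta$. A maximal $2r$-separated subset of $B^m$ has $N\geq(2r)^{-m}$ points. Proposition~\ref{prop:gaussian} gives centred wells above them, with $d\leq n/2$ if $C$ is large. We apply Lemma~\ref{lem:wells}(b) with $K=\min\{n-d,\lfloor1/(4\eta^2)\rfloor\}$.
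\end{proof}

\begin{remark}
The points $t_j$ in Proposition~\ref{prop:gaussian} are arbitrary. Suppose that $t$ is restricted to a nonempty compact set $T\subset B^m$, with $\eps$ and $n$ as in Theorem~\ref{thm:large}. The same proof bounds the complexity below by $c\min\{n,\eps^{-2}\}$ times the largest size of a $C\eps$-separated subset of $T$. Taking $T$ to be a curve or a finite set, this covers polynomial, trigonometric and discrete dependence on the complicating variables.
\end{remark}

\section{Abstract Bisection Algorithm}\label{sec:bisection}

In this section, we show that grid search can be beaten by a power of $\eps$ when $n$ is fixed. We take $m=1$ and $\delta=\eps/2$. An interval is \emph{active} if it contains a point $s$ with $v_{\hat f}(s)<\bar f-\eps$.

\begin{algorithm}[H]
\caption{Bisection with shared abstract subgradients}\label{alg:bisection}
\begin{algorithmic}[1]
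\State Call the oracle at the origin, and clear $-1$ and $1$ by Algorithm~\ref{alg:clear}.
\For{$\ell=0,1,2,\dots$}
\State Divide $[-1,1]$ into $2^\ell$ equal closed intervals, and list the active ones.
\State If the list is empty, return the best point observed.
\State Clear the midpoint of every listed interval by Algorithm~\ref{alg:clear}.
\EndFor
\end{algorithmic}
\end{algorithm}

Activity is tested against the maximum of all cuts received. This is a nonconvex computation on an explicit function, and it needs no oracle call. The analysis depends on the fact that an optimal value function cannot have many steep dips.

\begin{lemma}\label{lem:dips}
Let $f\in\F_{1,n}$, and let $x(t)$ minimise $f(t,\cdot)$.
\begin{enumerate}[label=(\alph*)]
\item For each $a\in[-1,1]$ there is an affine function $g_a$ on $\R^n$, with $|g_a(0)|+|\nabla g_a|\leq1$, such that $(t-a)\,g_a(x(t))\geq v_f(a)-v_f(t)$ for all $t$.
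\item Let $a_1<s_1\leq a_2<s_2\leq\dots\leq a_N<s_N$. If $s_i-a_i\leq\tau$ and $v_f(a_i)-v_f(s_j)\geq\eta>0$ for all $i,j$, then $N\leq C_n(\tau/\eta)^{(n+1)/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The convex hull of all cuts of $f$ is compact. By the minimax theorem it contains a function $h$ with $h(a,\cdot)\geq v_f(a)$ on $B^n$. Write $h(t,x)=h(a,x)-(t-a)g_a(x)$, and use $h(t,x(t))\leq v_f(t)$.

(b) Put $x_j=x(s_j)$ and $\lambda=\eta/\tau$. Since $v_f$ is $1$-Lipschitz, $\lambda\leq1$. By~(a), we have $g_{a_i}(x_i)\geq\lambda$, and $g_{a_i}(x_j)<0$ for $j<i$. Hence there are unit vectors $\nu_i$ with $\ip{\nu_i}{x_i-x_j}>\lambda$ for all $j<i$.

We pass to unit neighbourhoods, as Dudley~\cite{Dudley} does for convex bodies. The cap
\[\{x_i+y:|y|\leq1,\ \ip{\nu_i}{y}\geq1-\lambda\}\]
misses $x_j+B^n$ for every $j<i$. The $N$ caps are therefore disjoint subsets of $2B^n$. Each contains a cone of height $\lambda$ and base radius $\sqrt\lambda$, and so has volume at least $c_n\lambda^{(n+1)/2}$.
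\end{proof}

\begin{theorem}\label{thm:bisection}
For every $n$ and every $f\in\F_{1,n}$, Algorithm~\ref{alg:bisection} returns an $\eps$-minimiser. The number of calls is bounded by each of
\[C_n\,\eps^{-(n+1)/(n+3)}\log(1/\eps)\qquad\text{and}\qquad Cn\log^2(1/\eps)\,\Comp_{1,n}(\eps/17).\]
\end{theorem}

\begin{proof}
The set $\{s:v_{\hat f}(s)<\bar f-\eps\}$ only shrinks, so the parent of an active interval was active in the previous round. By induction, the endpoints of active intervals are cleared.

Fix round $\ell$, with the model $\hat f$ at its start, and put $\tau=2^{1-\ell}$. Let $I_1,\dots,I_N$ be the active intervals from left to right. Choose $s_j\in I_j$ with $v_{\hat f}(s_j)<\bar f-\eps$, and let $x_j$ minimise $\hat f(s_j,\cdot)$. For each endpoint $a$ of an active interval, Lemma~\ref{lem:dips}(a) applied to $\hat f$ gives
\begin{equation}\label{eq:witness}
(s_j-a)\,g_a(x_j)\geq v_{\hat f}(a)-v_{\hat f}(s_j)>\eps/2\qquad\text{for all }j.
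\end{equation}
In particular, $N=0$ once $\tau\leq\eps/2$, so there are $O(\log(1/\eps))$ rounds. At termination, $\min f\geq\min\hat f\geq\bar f-\eps$. By Lemma~\ref{lem:clear}, clearing one point takes at most $Cn\log(1/\eps)$ calls. It remains to bound $N$.

Lemma~\ref{lem:dips}(b) gives $N\leq\min\{2/\tau,\,C_n(\tau/\eps)^{(n+1)/2}\}$. Over the rounds, this yields two geometric series that meet at $\tau\asymp\eps^{(n+1)/(n+3)}$, which proves the first bound.

For the second bound, we turn the active intervals into wells. Assign each $s\in[-1,1]$ to a nearest interval $I_i$, let $a$ be an endpoint of $I_i$ nearest to $s$, and put $h_s(t,x)=-\frac14(t-s)g_a(x)$. Then $\|h_s\|\leq1/2$ and $h_s(s,\cdot)=0$. For $j\neq i$ we have $|s-a|\leq|s_j-s|$ and $s_j\neq a$, so $(s_j-s)/(s_j-a)\geq1/2$. By~\eqref{eq:witness}, $h_s(s_j,x_j)\leq-\eps/16$.

Let $F_i$ be the supremum of the $h_s$ assigned to $I_i$. These functions form $N$ wells of depth $\eps/16$, and Lemma~\ref{lem:wells}(a) gives $N\leq3\Comp_{1,n}(\eps/17)$.
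\end{proof}

\section{Anomalous Exponents in Fixed Dimension}\label{sec:fixed}

The dimension in Proposition~\ref{prop:gaussian} grows with the number of scales. To keep it fixed, we must use the same coordinates at every scale. The following object records what is needed.

\begin{definition}[Ladder]
Let $0<\alpha\leq1$. An \emph{$\alpha$-ladder} in $\R^d$ consists of a bounded map $\xi:[-1,1]\to\R^d$ and affine functions $g_s$ on $\R^d$, with uniformly bounded coefficients, such that for some $\mu>0$,
\[(t-s)\,g_s(\xi(t))\geq\mu|t-s|^{1+\alpha}\qquad\text{for all }s,t\in[-1,1].\]
\end{definition}

No continuity is required. By rescaling we can make $\mu=1$ and $\sup|\xi|$ as small as we like. An $\alpha$-ladder is an $\alpha'$-ladder for every $\alpha'\in[\alpha,1]$. The choice $\xi(t)=t$, $g_s(x)=x-s$ is a $1$-ladder in $\R$.

We build ladders by iterating a finite pattern. The recursion below is made of the translations and dilations of a Heisenberg group. It was suggested by the vertical curves of anomalous dimension of Antonelli and Young~\cite{AY}. Logunov and Zakharov~\cite{LZ} use a self-affine iteration for point-line configurations without a sign condition.

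\begin{lemma}\label{lem:iteration}
Let $\mathcal D$ be a set of $b\geq100$ integers. For $i\in\mathcal D$, let $p_i,q_i\in\R^{d-1}$ and $w_i\in\R$, and put
\[M_{ij}=w_j-w_i+\ip{p_i}{q_j-q_i},\qquad
E_{ij}=\max_k|\ip{p_i-p_j}{q_k}|+\max_k|\ip{p_k}{q_j-q_i}|.\]
Suppose that, for some $R>0$ and all $i\neq j$,
\begin{equation}\label{eq:pattern}
|M_{ij}|+\frac{E_{ij}}9\leq R\qquad\text{and}\qquad\sgn(j-i)M_{ij}-\frac{E_{ij}}9>\frac R{99}.
\end{equation}
Then there is an $\alpha$-ladder in $\R^d$ with $\alpha=\log100/\log b$.
\end{lemma}

\begin{proof}
Divide $[0,1)$ into $b$ equal half-open intervals, labelled increasingly by $\mathcal D$. For $t$ in the interval labelled $i$, write $t'=bt-\lfloor bt\rfloor$. By the contraction principle in the uniform norm, there are bounded functions on $[0,1)$ satisfying
\[p(t)=p_i+\frac{p(t')}{10},\qquad q(t)=q_i+\frac{q(t')}{10},\qquad
w(t)=w_i-\frac{\ip{p_i}{q(t')}}{10}+\frac{w(t')}{100}.\]
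Define
\[M(s,t)=w(t)-w(s)+\ip{p(s)}{q(t)-q(s)}.\]
This has the form $g_s(\xi(t))$, with $\xi=(q,w)$ and $g_s$ affine with bounded coefficients. If $s$ has label $i$ and $t$ has label $j$, substitution gives
\begin{equation}\label{eq:recursion}
M(s,t)=M_{ij}+\frac{\ip{p_i-p_j}{q(t')}+\ip{p(s')}{q_j-q_i}}{10}+\frac{M(s',t')}{100}.
\end{equation}
The vector $\frac9{10}q(t')$ is a convex combination of the $q_k$, and $\frac9{10}p(s')$ is a convex combination of the $p_k$. The middle term of~\eqref{eq:recursion} is therefore at most $E_{ij}/9$ in absolute value. When $i=j$, the first two terms vanish. It follows that $\sup|M|\leq R+\sup|M|/100$, that is, $\sup|M|/100\leq R/99$.

By~\eqref{eq:pattern} and~\eqref{eq:recursion}, there is $\mu>0$ such that $\sgn(t-s)M(s,t)\geq\mu$ whenever $s$ and $t$ have different labels. Now let $s\neq t$ share exactly $k$ initial digits in base $b$, so that $|t-s|\leq b^{-k}$. Applying~\eqref{eq:recursion} $k$ times with equal labels gives
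\[\sgn(t-s)M(s,t)\geq\mu\,100^{-k}\geq\mu|t-s|^\alpha.\]
Finally, we compose with the map $t\mapsto(t+1)/3$ from $[-1,1]$ into $[0,1)$.
\end{proof}

The pattern in part~(b) below is the known low-rank approximation of the greater-than matrix; see Alon, Lee, Shraibman and Vempala~\cite{ALSV}.

\begin{proposition}\label{prop:ladders}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item There is an $\alpha_0$-ladder in $\R^2$ with $\alpha_0=\log100/\log150<0.92$.
\item For every $\alpha\in(0,1]$ there is an $\alpha$-ladder in $\R^d$ with $d\leq C\alpha^{-3}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $\mathcal D=\{i\in\mathbb Z:10\leq|i|\leq84\}$, which has $150$ elements, and take
\[w_i=i,\qquad p_i=\sgn i,\qquad q_i=|i|-47.\]
If $i\neq j$ have the same sign, then $M_{ij}=2(j-i)$ and $E_{ij}=|j-i|$, where $1\leq|j-i|\leq74$. The left-hand sides in~\eqref{eq:pattern} are then at most $1406/9$ and at least $17/9$ respectively.

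If they have opposite signs, then $M_{ij}=-2i=2|i|\sgn(j-i)$ and $E_{ij}\leq2\cdot37+74=148$. The left-hand sides are then at most $168+148/9=1660/9$ and at least $20-148/9=32/9$. Since $17\cdot99=1683>1660$, condition~\eqref{eq:pattern} holds with $R=1660/9$.

(b) Let $\Lambda=\lceil7/\alpha\rceil$ and $\mathcal D=\{0,\dots,2^\Lambda-1\}$. Write each $i\in\mathcal D$ in binary as $i_1\dots i_\Lambda$. Take orthonormal vectors $e_\omega$ indexed by binary words $\omega$, and put
\[P_i=\sum_{k=1}^\Lambda(1-2i_k)\,e_{i_1\dots i_{k-1}(1-i_k)},\qquad Q_j=\sum_{k=1}^\Lambda e_{j_1\dots j_k}.\]
Only the first digit at which $i$ and $j$ differ contributes to the inner product, so $\ip{P_i}{Q_j}=\sgn(j-i)$. All these vectors have norm $\sqrt\Lambda$. Applying Proposition~\ref{prop:JL} to their normalisations, with $\theta=1/(10\Lambda)$, gives $p_i,q_j$ in dimension at most $C\Lambda^3$ with $|\ip{p_i}{q_j}-\sgn(j-i)|\leq1/10$ for all $i,j$.

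Take $w_i=0$. For $i\neq j$ we have $0.8\leq\sgn(j-i)M_{ij}\leq1.2$ and $E_{ij}\leq4.4$, so~\eqref{eq:pattern} holds with $R=2$. The resulting exponent is $(\log_2100)/\Lambda\leq\alpha$.
\end{proof}

For several complicating variables we use one ladder per coordinate. Suppose that $(\xi^k,g^k)$ is an $\alpha_k$-ladder in $\R^{d_k}$ for $k=1,\dots,m$, and that $\sum d_k\leq n$. Split $x$ into blocks $x^k\in\R^{d_k}$, ignoring any surplus coordinates. Rescale the ladders so that $\mu=1$ and $\Phi(t):=(\xi^1(t_1),\dots,\xi^m(t_m),0)\in B^n$. For $s\in B^m$, the $L$-affine functions
\[G_s(t,x)=\sum_{k=1}^m(t_k-s_k)\,g^k_{s_k}(x^k)\]
have uniformly bounded norms and satisfy
\begin{equation}\label{eq:product}
G_s(s,\cdot)=0,\qquad G_s(t,\Phi(t))\geq\sum_{k=1}^m|t_k-s_k|^{1+\alpha_k}.
\end{equation}

\begin{theorem}\label{thm:fixed}
There is an absolute constant $C$ such that, for all $n\geq m\geq1$,
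\begin{align*}
\underline\gamma(m,n)&\geq\max\Bigl\{\frac m2+0.021\min\{m,n-m\},\;m-Cm\Bigl(\frac mn\Bigr)^{1/3}\Bigr\},\\
\overline\gamma(m,n)&\leq m-\frac2{n+3}.
\end{align*}
In particular, both exponents equal $1/2$ for $(m,n)=(1,1)$ and lie in $[0.521,0.6]$ for $(m,n)=(1,2)$. For $n>m$ they lie strictly between $m/2$ and $m$, and they tend to $m$ as $n\to\infty$.
\end{theorem}

\begin{proof}
For the upper bound, take the chords of $B^m$ parallel to the first axis whose last $m-1$ coordinates lie in an $\eps/4$-net of $B^{m-1}$ with $C_m\eps^{-(m-1)}$ points. Every $t\in B^m$ is within $\eps/2$ of a chord: multiply $t$ by $1-\eps/4$, and then move its last coordinates to the net. When a chord is parametrised by $[-1,1]$, the restriction of $f/2$ belongs to $\F_{1,n}$, and halving a cut of $f$ gives a cut of this restriction. By Theorem~\ref{thm:bisection}, minimising $f$ to accuracy $\eps/2$ over all the chords takes at most
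\[C_{m,n}\,\eps^{-(m-1)-(n+1)/(n+3)}\log(1/\eps)\]
calls. This gives the bound on $\overline\gamma$.

For the lower bound, take ladders as in~\eqref{eq:product}, and choose $\kappa>0$ with $\kappa\|G_s\|\leq1/2$ for all $s$. Put $r_k=(2\eps/\kappa)^{1/(1+\alpha_k)}$, and consider the grid
\[\prod_{k=1}^m\bigl(2r_k\mathbb Z\cap[-m^{-1/2},m^{-1/2}]\bigr)\subset B^m.\]
Assign each $s\in B^m$ to a grid point that is nearest in every coordinate. To each grid point, attach the supremum of $-\kappa G_s$ over the $s$ assigned to it. The maximum of these functions is nonnegative by~\eqref{eq:product}. If $s$ is not assigned to the grid point $t$, then $|t_k-s_k|\geq r_k$ for some $k$, so $-\kappa G_s(t,\Phi(t))\leq-2\eps$. We thus have one well of depth $2\eps$ per grid point, and Lemma~\ref{lem:wells}(a) gives
\[\underline\gamma(m,n)\geq\sum_{k=1}^m\frac1{1+\alpha_k}.\]

For the first estimate, use Proposition~\ref{prop:ladders}(a) in $\min\{m,n-m\}$ coordinates and the $1$-ladder in the others. Here $1/(1+\alpha_0)=\log150/\log15000>0.521$. For the second, use Proposition~\ref{prop:ladders}(b) in every coordinate with $\alpha=(Cm/n)^{1/3}$, and note that $1/(1+\alpha)\geq1-\alpha$. If this $\alpha$ exceeds $1$, the estimate is trivial.
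\end{proof}

\begin{remark}
For $m=1$, the Hessian of every abstract linear function has at most one negative eigenvalue, whatever the value of $n$. Nevertheless $\underline\gamma(1,n)$ takes infinitely many values in $(1/2,1)$. The number of negative eigenvalues therefore does not determine the complexity of an abstract convex class.
\end{remark}

\subsection{Implications for optimal value functions}

The approach of~\cite{DMU} requires the objective to be written as an abstract convex function over a linear space. Ladders show that, after adding convex variables, one finite-dimensional space of biaffine functions serves for an entire H\"older class.

\begin{theorem}\label{thm:value}
Let $0<\alpha\leq1$, and consider the following property: for every $v:B^m\to\R$ with an $\alpha$-H\"older gradient, there are $f\in\F_{m,n}$ and $\lambda>0$ such that $v=\lambda v_f$.
\begin{enumerate}[label=(\alph*)]
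\item The property holds if $n\geq Cm\alpha^{-3}$. It also holds if $\alpha\geq0.92$ and $n\geq2m$.
\item The property fails if $n<2/\alpha-1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Proposition~\ref{prop:ladders} gives~\eqref{eq:product} with every $\alpha_k=\alpha$. By Taylor's formula, there is $K>0$ such that
\[v(t)\geq v(s)+\ip{\nabla v(s)}{t-s}-K\sum_k|t_k-s_k|^{1+\alpha}\qquad(s,t\in B^m).\]
Define
\[F(t,x)=\sup_{s\in B^m}\bigl\{v(s)+\ip{\nabla v(s)}{t-s}-KG_s(t,x)\bigr\}.\]
Taking $s=t$ gives $F(t,x)\geq v(t)$ for all $x$, while~\eqref{eq:product} gives $F(t,\Phi(t))\leq v(t)$. The functions in the supremum are $L$-affine with uniformly bounded norms, so $F/\lambda\in\F_{m,n}$ for large $\lambda$.

(b) By restricting to the first axis, we may assume $m=1$. For $k\geq1$ put $\tau_k=2^{-k^2}$. Define $v(t)=-\tau_k^{1+\alpha}\sin^2(\pi t/\tau_k)$ on $[2^{-k},2^{1-k}]$, and $v=0$ on $[-1,0]$. The derivative is $\alpha$-H\"older with a uniform constant on each period and vanishes at its ends, so it is $\alpha$-H\"older on $[-1,1]$.

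The $k$-th interval contains $2^{k^2-k}$ periods. If $v=\lambda v_f$, then Lemma~\ref{lem:dips}(b), applied to their left ends and midpoints, gives
\[2^{k^2-k}\leq C_n\bigl(\lambda\,2^{\alpha k^2}\bigr)^{(n+1)/2}.\]
Letting $k\to\infty$ yields $\alpha(n+1)\geq2$.
\end{proof}

\begin{example}
Let $v$ be a primitive of the Weierstrass function $\sum_{k\geq0}2^{-0.92k}\cos(2^kt)$, which is $0.92$-H\"older and nowhere differentiable~\cite{Hardy}. By Theorem~\ref{thm:value}(a), $v$ is the optimal value of a linear minimax problem on the unit disc whose data are bounded and affine in one parameter. With two variables, such a value function can thus be nowhere twice differentiable. In particular, it need not be a difference of convex functions.
\end{example}

\section{Conclusion}

We have studied what an abstract convex representation by biaffine functions is worth for global minimisation. Once $n\geq Cm\log^3(1/\eps)$, it gives no improvement in the order of complexity over solving a convex problem above each point of an $\eps$-grid. In fixed dimension it always saves a power of $\eps$, but for $n>m$ it never delivers the exponent $m/2$.

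Some questions remain open. We do not know the exact exponents for fixed $n>m$, or whether the lower and upper exponents coincide. For fixed $m$, their distance from $m$ is known only to lie between constant multiples of $n^{-1}$ and $n^{-1/3}$. We also do not know whether the exponent is $m/2$ when $m=n\geq2$. Finally, our bounds count oracle calls, and an efficient implementation of the activity test in Algorithm~\ref{alg:bisection} is a separate problem.

\end{document}
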